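# Optimal Calibration Upper Bounds for All Proper Scores in Classification and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper calibration error is the amount by which recalibration could still improve a proper score. It cannot be estimated uniformly without assumptions, and the upper bound given by the score itself generally stays positive for calibrated models. We determine how small a valid upper bound can be. For $K$ classes and $n$ labels, we construct a kernel calibration error whose unbiased estimator controls the calibration errors of all bounded proper scores at once, after a rounding of the predictions that uses only unlabeled data. For every calibrated model, the bound and the cost of rounding are $O(n^{-4/(K+6)})$. We prove that no procedure attains a smaller order. We also construct a calibration error that controls the swap regret of every decision maker and has plug-in estimation error $n^{-2/(K+2)}$, up to logarithms. This rate is optimal too, which settles the multi-class version of the problem of testable and actionable calibration. The results need no smoothness assumptions and extend to mean and variance regression.

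## 1 Introduction

Probabilistic classifiers are used for decisions in medicine, weather forecasting and other sensitive domains, although their predictions are often overconfident [1]. The developer of a model rarely knows which losses its users face. A useful test of calibration should therefore give a guarantee for all of them, and it should do so with few labels.

Gruber and Buettner [2] associated a calibration error with every proper score. Since these errors are hard to estimate, they bounded each one by the expected score minus a constant. Their bound has an unbiased estimator and tracks the improvement of injective recalibration exactly. However, it also contains the irreducible uncertainty of the labels. For a calibrated model with noisy labels, it does not approach zero however large the test set is. It can show that recalibration has helped, but not that nothing is left to gain.

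Part of this gap is unavoidable. Suppose that a model takes far more than $n^2$ equally likely values, and that we draw one label for each value and then freeze it. The result is badly calibrated, yet $n$ samples cannot distinguish it from the calibrated case [3, 4]. A guarantee must therefore refer to slightly rounded predictions. For two classes, such a guarantee was recently obtained at a nearly parametric rate [5]. For more classes, the optimal rate was, to our knowledge, unknown.

| Method | $K$ classes | $K=2$ | $K=3$ | $K=10$ |
|---|---|---|---|---|
| $L^1$ error on a grid, plug-in | $K+1$ | 3 | 4 | 11 |
| $L^1$ error on a grid, debiased test | $(K+3)/2$ | 2.5 | 3 | 6.5 |
| Best plug-in (Theorems 3.3 and 4.4) | $(K+2)/2$ | 2 | 2.5 | 6 |
| **Best possible (Theorems 3.2 and 4.2)** | $(K+6)/4$ | 2 | 2.25 | 4 |

*Table 1: The exponent $a$ such that about $\varepsilon^{-a}$ labels certify a calibrated model to accuracy $\varepsilon$ for all bounded proper scores. The first two rows are the standard bounds for a grid of width $\varepsilon$. The last row uses additional unlabeled data if $K\ge4$.*

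We make three **contributions**. We...

- ... determine the minimax rate $n^{-4/(K+6)}$ of calibration upper bounds that hold for all proper scores, up to constant factors. It is attained by an unbiased kernel estimator.
- ... introduce a calibration error that needs no choice of bins, vanishes only for calibrated models, and controls the swap regret in every decision problem. Its estimation rate $n^{-2/(K+2)}$ is optimal up to logarithms.
- ... prove a binning lemma from which both upper bounds follow. It shows that every proper score can be resolved with few bins, and that only a small fraction of these can be highly sensitive to errors.

## 2 Related Work

In this section, we fix the notation and review the results that we build on.

### 2.1 Calibration errors

The target $Y$ takes values in a compact set $\mathcal Y\subset\mathbb R^d$ that is not contained in a hyperplane. A model $f\colon\mathcal X\to\mathcal P$ predicts the mean of $Y$, where $\mathcal P$ is the convex hull of $\mathcal Y$. Classification is the case in which $\mathcal Y$ consists of the vertices of a simplex, so that $d=K-1$. We write $F=f(X)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\mathcal Y$ and on a fixed confidence level.

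The model is **calibrated** if $\mathbb E[Y\mid F]=F$. Its **$L^1$ calibration error** is $\mathrm{CE}_1=\mathbb E\,|\mathbb E[Y\mid F]-F|$, where $|\cdot|$ is the Euclidean norm. Binned estimators of such errors are biased [6, 7]. Lee et al. [3] found optimal debiased tests under Hölder smoothness. Gopalan, Hu and Rothblum [4] showed that, without such assumptions, testing calibration takes exponentially many samples in $K$.

For a positive semidefinite kernel $k$, the **squared kernel calibration error** of Widmann et al. [8] is $\mathrm{SKCE}=\mathbb E[k(F,F')\langle Y-F,Y'-F'\rangle]$, where $(F',Y')$ is an independent copy of $(F,Y)$. It has the unbiased estimator

$$\widehat{\mathrm{SKCE}}=\frac1{n(n-1)}\sum_{s\ne t}k(F_s,F_t)\,\langle Y_s-F_s,\,Y_t-F_t\rangle .$$

### 2.2 Recalibration

A recalibration method replaces $f$ by $h\circ f$ for a map $h\colon\mathcal P\to\mathcal P$. We allow $h$ to use fresh independent randomness. Histogram binning uses piecewise constant maps and admits distribution-free guarantees [9].

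Rivkin, Okoroafor and Kim [10] study how to learn one multi-class predictor for many losses. For Lipschitz losses they obtain the sample complexity $\varepsilon^{-\max\{K-1,(K+2)/2\}}$, up to logarithms. The exponent $(K+2)/2$ will appear below as well, for the different task of evaluating a given model.

### 2.3 Proper scores

Let $\mathcal S$ be the set of all scores $S\colon\mathcal P\times\mathcal P\to[0,1]$ that are affine in the second argument and **proper**, meaning $S(q,p)\ge S(p,p)$ [11]. In classification, these are all proper scores with values in $[0,1]$. The divergence of $S$ is $d_S(q,p)=S(q,p)-S(p,p)$, and the **proper calibration error** [2] is

$$\mathrm{CE}_S(f)=\mathbb E\,d_S\big(F,\mathbb E[Y\mid F]\big).$$

Its supremum over $\mathcal S$ is the calibration decision loss of Hu and Wu [12].

A **decision problem** is a compact set of affine losses $\ell_a\colon\mathcal P\to[0,1]$, indexed by actions $a$. Playing a best action for each prediction turns it into a score in $\mathcal S$. A **response** chooses a possibly random action $a$ from $F$. Its **swap regret** is $\sup_\sigma\mathbb E[\ell_a(Y)-\ell_{\sigma(a)}(Y)]$, where $\sigma$ ranges over maps from actions to actions.

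**Definition 2.1** ([5]). A nonnegative function $\mathcal E$ of the law $P$ of $(F,Y)$ is **actionable** if, for every decision problem and every $\alpha>0$, there is a response whose swap regret is at most $\alpha$ under every $P$ with $\mathcal E(P)\le\alpha$.

Rossellini et al. [13] asked for calibration errors that are both testable and useful for decisions. For $K=2$, Bairaktari et al. [5, Question 1] asked how small the plug-in estimate of an actionable error can be on samples from calibrated models. They obtained $O(n^{-1/2}\log n)$, a lower bound $\Omega(n^{-1/2})$, and estimation error $O(n^{-1/2}\log^{3/2}n)$ for general models.

## 3 Theoretical analysis of calibration upper bounds

We first state what an upper bound has to deliver and show what no method can achieve. All proofs are in Appendix C.

**Definition 3.1.** A **universal calibration upper bound** at level $\delta$ is a procedure that receives $n$ independent copies of $(F,Y)$, and possibly unlabeled copies of $F$. It returns a randomized map $h$ and a number $\widehat{\mathcal U}$ such that, for every law of $(F,Y)$, with probability at least $1-\delta$,

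$$\sup_{S\in\mathcal S}\mathrm{CE}_S(h\circ f)\le\widehat{\mathcal U}\qquad\text{and}\qquad\sup_{S\in\mathcal S}\mathbb E\,d_S(h(F),F)\le\widehat{\mathcal U}.$$

By the first inequality, no recalibration of $h\circ f$ can improve any score in $\mathcal S$ by more than $\widehat{\mathcal U}$. The second excludes trivial choices such as a constant $h$. For a calibrated model, $\mathbb E\,d_S(h(F),F)$ is exactly the increase in expected score caused by $h$.

**Theorem 3.2.** *Let $\delta\le1/5$. For every large $n$, there is a calibrated model on which every universal calibration upper bound at level $\delta$ returns*

$$\widehat{\mathcal U}\gtrsim n^{-4/(d+7)}$$

*with probability at least $1/2$. This holds even if the procedure knows the law of $F$ and uses the labels to choose $h$.*

Estimating a calibration error is harder than certifying a calibrated model. Let $P_n$ denote the empirical law of $n$ samples from $P$.

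**Theorem 3.3.** *Let $\mathcal E$ be actionable, and let $n$ be large.*

*(a) There is a calibrated $P$ with $\mathbb E\,\mathcal E(P_n)\gtrsim n^{-2/(d+3)}$.*

*(b) If $\mathcal E\le C_0\,\mathrm{CE}_1$ for a constant $C_0$, then every estimator $\widehat{\mathcal E}$ satisfies*

$$\sup_P\mathbb E\,|\widehat{\mathcal E}-\mathcal E(P)|\ge c\,(n\log^8n)^{-2/(d+3)},$$

*where $c>0$ depends only on $\mathcal Y$ and $C_0$.*

The hard models predict points on a sphere. Each point has two optimal actions of its own, so different points cannot be pooled, and a small radial error decides which of the two is better. We combine this construction with the classical methods of random signs [14] and moment matching [15].

## 4 Universal calibration upper bounds

In this section, we attain both rates. We start with the binning lemma.

A **simplex** is a relatively open simplex of any dimension in $\mathbb R^d$. A **binning** is a finite family of disjoint simplices $B$ covering $\mathcal P$, each with a prediction $q_B\in\mathcal P$. It defines the map $h(p)=q_B$ for $p\in B$. A **random binning** is a distribution $\pi$ on finitely many binnings, and its map draws a fresh binning at each use.

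**Lemma 4.1.** *For each $\varepsilon\in(0,1]$, there are finitely many binnings, each with $\lesssim\varepsilon^{-d/2}$ bins, and numbers $G_B(S),W_B(S)\ge0$ such that*

$$d_S(q_B,p+v)\lesssim\varepsilon+G_B(S)+\min\{W_B(S)|v|^2,\ |v|\}\tag{1}$$

*for all $S\in\mathcal S$, all bins $B$, all $p$ in the closure of $B$ and all $v\in\mathbb R^d$. Here $d_S$ is extended beyond $\mathcal P$ as in Appendix B. Moreover:*

*(a) For every $S$, one of these binnings satisfies*

$$\max_BG_B(S)\lesssim\varepsilon\qquad\text{and}\qquad\sum_BW_B(S)\lesssim\varepsilon^{-(d+1)/2}.$$

*(b) For every distribution $\mu$ on $\mathcal P$, there is a distribution $\pi$ on these binnings such that, for all $S$ at once,*

$$\mathbb E_\pi\sum_B\big(\mu(B)+\varepsilon^{d/2}\big)G_B(S)\lesssim\varepsilon\qquad\text{and}\qquad\mathbb E_\pi\sum_BW_B(S)\lesssim\varepsilon^{-(d+1)/2}.$$

The number $G_B$ is the cost of rounding, and $W_B$ is the sensitivity of the bin to an error $v$. A bin at a kink of the score has sensitivity of order $1/\varepsilon$. By the lemma, only about $\varepsilon^{-(d-1)/2}$ bins can be this sensitive.

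The count $\varepsilon^{-d/2}$ is classical in polytope approximation [16], which has also been used for online swap regret [17]. Coverings by locally adapted convex regions appear in [18]. Our proof uses the log-Laplace transform in the manner of Klartag [19] and of Bubeck and Eldan [20]. The new ingredient is the bound on the total sensitivity, in a form that is linear in the score. Linearity is what lets one random binning serve all scores.

We now define the procedure. Set $\varepsilon=n^{-4/(d+7)}$. Let $\hat\mu$ be the empirical law of the unlabeled predictions, let $\pi$ be the random binning of Lemma 4.1(b) for $\hat\mu$, and let $h$ be its map. We use the kernel

$$k(p,p')=\mathbb E_\pi\sum_B\frac{\mathbf 1_B(p)\,\mathbf 1_B(p')}{\sqrt{m_B}},\qquad m_B=\hat\mu(B)+\varepsilon^{d/2+1}.$$

Weighting bins by a fractional power of their mass is an idea from identity testing [21].

**Theorem 4.2.** *For every $\delta\in(0,1)$, there is a constant $C$ such that the following holds for all $n\ge2$. Given at least $Cn^{2(d+2)/(d+7)}\log n$ unlabeled predictions, the map $h$ and the number*

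$$\widehat{\mathcal U}=C\,n^{-4/(d+7)}\Big(1+n\max\{\widehat{\mathrm{SKCE}},0\}\Big)^{2/3}$$

*form a universal calibration upper bound at level $\delta$. For every calibrated model, $\widehat{\mathcal U}\lesssim n^{-4/(d+7)}$ with probability at least $1-\delta$.*

Together with Theorem 3.2, this identifies the optimal rate for $K$ classes as $n^{-4/(K+6)}$. The procedure needs $o(n^2)$ unlabeled predictions. For $d\le2$ it needs only $o(n)$, and these can be split off from the test set.

For a miscalibrated model, this bound can be far above the true errors. We therefore also give a calibration error that never exceeds $\mathrm{CE}_1$. Write $\mu(B)=\mathbb P(F\in B)$ and $b(B)=\mathbb E[(Y-F)\mathbf 1_B(F)]$.

**Definition 4.3.** For $\lambda>0$, let

$$T_\lambda(P)=\sup\sum_B\Big(|b(B)|-\lambda\sqrt{\mu(B)}-\lambda^2\Big)_+,$$

where the supremum is over finite families of disjoint simplices. The **thresholded calibration error** is

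$$\mathrm{ThCE}(P)=\inf\big\{\alpha>0:\ T_{\alpha^{(d+3)/4}}(P)\le\alpha\big\}.$$

Thus we subtract a noise allowance from each bin and take the worst choice of bins. For two classes, square-root bounds on the bias of each bin were used in [12], and self-balancing definitions in [5, 22].

**Theorem 4.4.** *The thresholded calibration error has the following properties.*

*(a) $\mathrm{ThCE}\le\mathrm{CE}_1$, and $\mathrm{ThCE}=0$ if and only if the model is calibrated.*

*(b) If $\mathrm{ThCE}(P)\le\varepsilon\le1$, then $\mathrm{CE}_S(h\circ f)\lesssim\varepsilon$ for the binning of Lemma 4.1(a). With the random binning of Lemma 4.1(b) for the law of $F$, this holds for all $S$ at once. Moreover, a constant multiple of $\mathrm{ThCE}$ is actionable.*

*(c) For every $P$ and $n\ge2$,*

$$\mathbb E\,|\mathrm{ThCE}(P_n)-\mathrm{ThCE}(P)|\lesssim\Big(\frac{\log n}n\Big)^{2/(d+3)}.$$

By Theorem 3.3, the answer to the question of [5] for $K$ classes is $n^{-2/(K+2)}$, up to logarithms. For $K=2$, part (c) also improves the logarithmic factors of [5]. The exponents for certification and estimation agree for two classes and differ for every $K\ge3$.

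**Example 4.5.** For a bounded real target $Z$, put $Y=(Z,Z^2)$. Predicting the mean of $Y$ amounts to predicting the mean and variance of $Z$, and $d=2$. The Dawid–Sebastiani score used in [2] is affine in $Y$. If the predicted variance is floored at a positive constant, the score remains proper and lies in $\mathcal S$ after rescaling. The optimal rates over $\mathcal S$ for variance regression are $n^{-4/9}$ for certification and, up to logarithms, $n^{-2/5}$ for estimation.

## 5 Conclusion

We determined how many labels are needed to show that recalibration has nothing left to offer under any bounded proper score. For $K$ classes, the answer is $\Theta(\varepsilon^{-(K+6)/4})$, and a suitably weighted kernel calibration error attains it. Estimating an actionable calibration error that is at most a multiple of the $L^1$ error takes about $\varepsilon^{-(K+2)/2}$ labels.

The results are statistical. We give neither efficient algorithms nor experiments, and our constants grow quickly with $K$. Unbounded scores such as the log score are covered only after truncation. The optimal certification rate without additional unlabeled data remains open for $K\ge4$.

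## References

[1] C. Guo, G. Pleiss, Y. Sun, K. Weinberger. On calibration of modern neural networks. ICML, 2017.

[2] S. Gruber, F. Buettner. Better uncertainty calibration via proper scores for classification and beyond. NeurIPS, 2022.

[3] D. Lee, X. Huang, H. Hassani, E. Dobriban. T-Cal: An optimal test for the calibration of predictive models. JMLR, 2023.

[4] P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT, 2024.

[5] K. Bairaktari, L. Hu, H. Nguyen, J. Ullman. Testable and actionable calibration for full swap regret. arXiv:2605.17749, 2026.

[6] J. Vaicenavicius et al. Evaluating model calibration in classification. AISTATS, 2019.

[7] A. Kumar, P. Liang, T. Ma. Verified uncertainty calibration. NeurIPS, 2019.

[8] D. Widmann, F. Lindsten, D. Zachariah. Calibration tests in multi-class classification: A unifying framework. NeurIPS, 2019.

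[9] C. Gupta, A. Podkopaev, A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. NeurIPS, 2020.

[10] J. Rivkin, P. Okoroafor, M. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

[11] T. Gneiting, A. Raftery. Strictly proper scoring rules, prediction, and estimation. JASA, 2007.

[12] L. Hu, Y. Wu. Predict to minimize swap regret for all payoff-bounded tasks. FOCS, 2024.

[13] R. Rossellini, J. Soloff, R. Barber, Z. Ren, R. Willett. Can a calibration metric be both testable and actionable? COLT, 2025.

[14] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields, 1999.

[16] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.

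[17] M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, Y. Teng. Full swap regret and discretized calibration. ALT, 2025.

[18] S. Arya, G. da Fonseca, D. Mount. On the combinatorial complexity of approximating polytopes. Discrete Comput. Geom., 2017.

[19] B. Klartag. On convex perturbations with a bounded isotropic constant. GAFA, 2006.

[20] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

[21] G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. SIAM J. Comput., 2017.

[22] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. STOC, 2023.

[23] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.

[24] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies.* AMS, 2014.

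## A Overview

Appendix B collects notation. Appendix C proves two helper lemmas and then the results of the main text, in their order of appearance.

## B Notation

Since $\mathcal P$ contains a ball, all affine functions $\mathcal P\to[0,1]$ extend to $L$-Lipschitz affine functions on $\mathbb R^d$, with $L\lesssim1$. For $S\in\mathcal S$ and $x\in\mathbb R^d$, set

$$\varphi_S(x)=\sup_{q\in\mathcal P}\{-S(q,x)\},\qquad d_S(q,x)=S(q,x)+\varphi_S(x).$$

By propriety, this agrees with the earlier definition for $x\in\mathcal P$. The function $\varphi_S$ is convex and $L$-Lipschitz. The function $d_S(q,\cdot)$ is convex, nonnegative and $2L$-Lipschitz, and it vanishes at $q$.

For convex $\varphi$, the second difference

$$\Delta\varphi(x,v)=\varphi(x+v)+\varphi(x-v)-2\varphi(x)$$

is nonnegative, even and convex in $v$, and linear in $\varphi$. The functions $d_S(q,\cdot)$ and $\varphi_S$ have the same second differences.

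For a bin of positive mass, let $p_B=\mathbb E[F\mid F\in B]$. It lies in the closure of $B$, and $\mathbb E[Y\mid F\in B]=p_B+b(B)/\mu(B)$. For the map $h$ of a random binning, $h(F)$ is determined by the binning and the bin. Jensen's inequality therefore gives

$$\mathrm{CE}_S(h\circ f)\le\mathbb E_\pi\sum_B\mu(B)\,d_S\Big(q_B,\ p_B+\frac{b(B)}{\mu(B)}\Big).\tag{2}$$

Bins of mass zero are omitted from such sums.

## C Proofs

### C.1 Helpers

Let $\mu_n$ and $b_n$ be the empirical versions of $\mu$ and $b$.

**Lemma C.1.** *There is a constant $C$ depending only on $\mathcal Y$ such that the following holds for $n\ge2$ and $\lambda_n=C\sqrt{\log(n/\delta)/n}$. With probability at least $1-\delta$, all simplices $B$ satisfy*

$$\big|\sqrt{\mu_n(B)}-\sqrt{\mu(B)}\big|\le\lambda_n,\qquad|b_n(B)-b(B)|\le\lambda_n\sqrt{\min\{\mu(B),\mu_n(B)\}}+\lambda_n^2.$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities [23, Section 5.1]. For a class of events $A$ of VC dimension $V\ge1$, they imply that, with probability at least $1-\delta$,

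$$\sup_A\big|\sqrt{P_n(A)}-\sqrt{P(A)}\big|\le\lambda:=C'\sqrt{\frac{V\log n+\log(1/\delta)}n},$$

where $C'$ is absolute. A simplex is an intersection of at most $2d+2$ open or closed halfspaces. Hence the events $\{F\in B\}$ and $\{F\in B,\ \pm(Y-F)_i>t\}$ form a class with $V\lesssim1$. This gives the first claim.

For the second kind of event, we obtain $|P_n(A)-P(A)|\le2\lambda\sqrt{\min\{\mu(B),\mu_n(B)\}}+\lambda^2$. Integrating over $0\le t\le\operatorname{diam}\mathcal P$ gives the second claim. ∎

**The hard family.** Fix $d+1$ affinely independent points of $\mathcal Y$ with barycenter $o$. Fix $r>0$ such that all barycentric coordinates are bounded away from zero on the ball of radius $2r$ around $o$. Labels will take only these $d+1$ values, so their law is determined by their mean.

For $0<\gamma\le r$, a maximal packing of the sphere gives $N\asymp\gamma^{-(d-1)/2}$ unit vectors $u_i$ with $r(1-\langle u_i,u_j\rangle)\ge\gamma$ for $i\ne j$. Put

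$$p_i=o+ru_i,\qquad A_i(y)=\langle u_i,y-o\rangle-r.$$

Then $A_i(p_i)=0$, and $A_i(p_j)\le-\gamma$ for $j\neq i$.

For $t\in[-r,r]^N$, let $P^t$ be the law under which $F$ is uniform on $\{p_1,\dots,p_N\}$ and $\mathbb E[Y\mid F=p_j]=p_j+t_ju_j$. The law $P^0$ is calibrated. Given $F=p_j$, the likelihood ratio of a label under $P^t$ against $P^0$ is $1+t_jz_j(Y)$. Under $P^0$, the variable $z_j(Y)$ has conditional mean zero and second moment $v_j\lesssim1$.

The decision problem has actions $(i,c)$ with $1\le i\le N$ and $c\in\{1,2\}$. The losses are $\ell_{i,c}=\frac12-\kappa cA_i$, where the constant $\kappa>0$ keeps them in $[0,1]$. Consider a response that plays $(i,c)$ at $p_j$ with probability $\rho(i,c\mid j)$, and let

$$R=\frac1N\sum_{j,i,c}\rho(i,c\mid j)\,|A_i(p_j)|.$$

The regret of $(i,c)$ at the mean $p_j$ is $\kappa c|A_i(p_j)|$. The average regret under $P^0$ is thus at least $\kappa R$.

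Let $c_i$ maximize $\rho(i,c\mid i)$ over $c$, and call the maximum $\rho_i$. Set $s_i=1$ if $c_i=1$, and $s_i=-1$ otherwise. We write $\mathrm{SR}(P)$ for the swap regret of the response.

**Lemma C.2.** *(a) We have $\frac1N\sum_i\rho_i\ge\frac12(1-R/\gamma)$. For every law $P$ with $F\in\{p_1,\dots,p_N\}$, and with $a_{ij}=\mathbb E_P[\mathbf 1\{F=p_j\}A_i(Y)]$,*

$$\frac{\mathrm{SR}(P)}\kappa\ge\sum_i\rho_i(s_ia_{ii})_+-\sum_i\Big|\sum_{j\ne i}\rho(i,c_i\mid j)\,a_{ij}\Big|.\tag{3}$$

*(b) If $R\le\gamma/20$, then $\mathrm{SR}(P^t)\ge\kappa\gamma/8$ for at least half of all $t\in\{\pm\gamma\}^N$.*

*(c) $|\mathrm{SR}(P^t)-\mathrm{SR}(P^{t'})|\le\frac{4\kappa}N\sum_j|t_j-t'_j|$.*

*Proof.* (a) Since $|A_i(p_j)|\ge\gamma$ for $i\neq j$, the average probability of playing an index $i\ne j$ at $p_j$ is at most $R/\gamma$. This gives the first claim. Swapping $(i,c_i)$ for $(i,3-c_i)$ gains $\kappa s_i\sum_j\rho(i,c_i\mid j)a_{ij}$. Making this swap exactly when $s_ia_{ii}>0$ gives (3).

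(b) Here $a_{ii}=t_i/N$, and $|a_{ij}|\le2|A_i(p_j)|/N$ for $j\ne i$. So the second sum in (3) is at most $2R$. The values of the first sum at $t$ and $-t$ add up to $\frac\gamma N\sum_i\rho_i\ge(\gamma-R)/2$. For one of the two vectors, the right side of (3) is therefore at least $(\gamma-R)/4-2R\ge\gamma/8$.

(c) The difference of any two losses is $4\kappa$-Lipschitz. The bound thus holds for the gain of each fixed swap, and hence for the maximum. ∎

### C.2 Theorem 3.2

Use the hard family with $\gamma=c\,n^{-4/(d+7)}$. Then $n^2\gamma^4/N\lesssim c^{(d+7)/2}$, so both $n^2\gamma^4/N$ and $n\gamma^2/N$ are as small as we like when $c$ is small. Draw $t$ uniformly from $\{\pm\gamma\}^N$, and then draw the sample from $P^t$. Call this joint law $\mathbb Q$. The law of $F$ does not depend on $t$, so unlabeled data can be treated as internal randomness of the procedure.

**Regarding the sample.** Let $\tilde t$ be an independent copy of $t$. The $\chi^2$-divergence of the sample under $\mathbb Q$ from the sample under $P^0$ satisfies

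$$1+\chi^2=\mathbb E\Big(1+\frac1N\sum_jt_j\tilde t_jv_j\Big)^n\le\prod_j\cosh\frac{n\gamma^2v_j}N\le\exp\frac{Cn^2\gamma^4}N.$$

For small $c$, the total variation distance is at most $1/50$.

**Regarding the signs.** The likelihood factorizes, so the $t_j$ are independent given the sample. The expected value of $|\mathbb E[t_j/\gamma\mid\text{sample}]|$ is the total variation distance between the laws of the sample given $t_j=\gamma$ and given $t_j=-\gamma$. By Pinsker's inequality, it is $\lesssim\sqrt{n\gamma^2/N}$.

Given the sample, couple each $t_j$ optimally with a uniform sign. This yields a uniform $t'\in\{\pm\gamma\}^N$ that is independent of the output $(h,\widehat{\mathcal U})$ and satisfies

$$\frac1N\sum_j\mathbb E|t_j-t_j'|\lesssim\gamma\sqrt{n\gamma^2/N}.$$

**Regarding the bound.** Let $S$ be the score of our decision problem, with a fixed rule for ties. Let the response play the best action for $h(F)$. Any swap of this response is a function of $h(F)$, so $\mathrm{CE}_S(h\circ f)\ge\mathrm{SR}(P^t)$ under $P^t$. We also have $\mathbb E\,d_S(h(F),F)\ge\kappa R$. For small $c$, Lemma C.2(c) and Markov's inequality give $|\mathrm{SR}(P^t)-\mathrm{SR}(P^{t'})|\le\kappa\gamma/16$ outside an event of probability at most $1/50$.

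Let $E$ be the event $\widehat{\mathcal U}<\kappa\gamma/20$, and condition on an output in $E$. If $R>\gamma/20$, the second inequality of Definition 3.1 fails. Otherwise, Lemma C.2(b) gives $\mathrm{SR}(P^{t'})\ge\kappa\gamma/8$ with probability at least $1/2$. In that case the first inequality fails, outside the exceptional event. Therefore

$$\delta\ge\tfrac12\mathbb Q(E)-\tfrac1{50}.$$

Under $P^0$, the event $E$ consequently has probability at most $2\delta+3/50<1/2$. ∎

### C.3 Theorem 3.3

**Regarding (a).** Use the hard family with $\gamma=16\operatorname{diam}(\mathcal P)\,n^{-2/(d+3)}$. Then $\sqrt{N/n}\asymp\gamma$ and $N\lesssim n$. Let $\eta\in(0,1/2)$ be a small constant, set $\alpha=\eta\gamma$, and take the response that Definition 2.1 provides for $\alpha$.

Suppose that $\mathbb E\,\mathcal E(P_n)\le\eta\alpha$ for all calibrated $P$. For each such $P$, we then have $\mathrm{SR}(P_n)\le\alpha$ with probability at least $1-\eta$.

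First apply this to the calibrated model with $F=p_j$. By Chebyshev's inequality, the mean label $\bar y$ is within $\gamma/8$ of $p_j$ with probability at least $3/4$. So both events occur for some sample. For $i\ne j$, swapping $(i,c)$ for $(j,1)$ gains at $\bar y$ at least

$$\kappa\big(|A_i(p_j)|-\gamma/4\big)\ge\kappa|A_i(p_j)|/2.$$

Averaging over $j$ shows $R\le2\alpha/\kappa$, that is, $R/\gamma\lesssim\eta$.

Now sample from $P^0$, and let $Z_1$ and $Z_2$ be the two sums in (3) for the empirical law. Each $a_{ii}$ has mean zero, variance $\asymp1/(nN)$ and fourth moment $\lesssim1/(nN)^2$. Hölder's inequality gives

$$\mathbb E(s_ia_{ii})_+=\tfrac12\mathbb E|a_{ii}|\gtrsim(nN)^{-1/2}.$$

For small $\eta$, it follows that $\mathbb EZ_1\gtrsim\sqrt{N/n}$. Also $\mathbb EZ_1^2\le N\sum_i\mathbb Ea_{ii}^2\lesssim N/n$. By the Paley–Zygmund inequality, $Z_1\ge c\gamma$ with probability at least $c$, where $c>0$ does not depend on $\eta$.

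The inner sums in $Z_2$ are sample means. The absolute values of their expectations add up to at most $R$, and their variances add up to $\lesssim R/(\gamma n)$. By Cauchy–Schwarz,

$$\mathbb EZ_2\lesssim R+\sqrt{N/n}\,\sqrt{R/\gamma}\lesssim\sqrt\eta\,\gamma.$$

For small $\eta$, we get $\mathrm{SR}(P_n)\ge\kappa c\gamma/2>\alpha$ with probability at least $c/2>\eta$. This is a contradiction. Hence some calibrated $P$ has $\mathbb E\,\mathcal E(P_n)>\eta^2\gamma$.

**Regarding (b).** Let $J=\lceil\log n\rceil$ and $\tau=\eta/J^4$, where $\eta>0$ is a small constant. A polynomial $g$ of degree at most $J$ satisfies $\|g''\|_\infty\le J^4\|g\|_\infty$ on $[-1,1]$, by Markov's inequality for polynomials. On these polynomials, the functional

$$g\mapsto\tfrac12\big(g(\tau)+g(-\tau)\big)-g(0)$$

therefore has norm at most $\eta\tau/2$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $m_+-m_-$ on $[-1,1]$ with the same norm. It vanishes on constants, so $m_+$ and $m_-$ have a common mass $\beta\le\eta\tau/4$. The probability measures

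$$\nu_0=\frac{\delta_0+m_+}{1+\beta},\qquad\nu_1=\frac{\frac12(\delta_\tau+\delta_{-\tau})+m_-}{1+\beta}$$

have equal moments up to order $J$.

Use the hard family with $\gamma=c(nJ^8)^{-2/(d+3)}$, and put $M=\gamma/\tau$. If $c$ is small in terms of $\eta$, then $v_jM^2n/N\le1$ for all $j$. Also $M\le r$ for large $n$. Under prior $e\in\{0,1\}$, draw the $t_j/M$ independently from $\nu_e$.

*The samples are indistinguishable.* Condition on the predictions, and let $n_j$ be the number of occurrences of $p_j$. Expand the likelihood ratio $\prod_s(1+t_jz_j(Y_s))$ of the corresponding labels in powers of $t_j$. The coefficients are orthogonal under $P^0$, with squared norms $\binom{n_j}lv_j^l$. So the squared $L^2$ distance between the two averaged likelihood ratios is at most

$$4\sum_{l>J}\binom{n_j}l(v_jM^2)^l.$$

Since $\mathbb E\binom{n_j}l\le(n/N)^l/l!$, its expectation is at most $8/(J+1)!$. Summing over $j$, the total variation distance between the two laws of the sample is $\lesssim N/\sqrt{(J+1)!}$. This is at most $1/10$ for large $n$.

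*The errors are separated.* Take the response for $\alpha=\kappa\gamma/20$. The calibrated models with $F=p_j$ have $\mathcal E=0$, so $R\le\gamma/20$.

Under prior 0, we have $\mathbb E\,\mathrm{CE}_1\le\beta M\le\eta\gamma$. For small $\eta$, it follows that $\mathcal E(P^t)\le\alpha/2$ with probability at least $9/10$.

Under prior 1, we can couple $t$ with a uniform $t'\in\{\pm\gamma\}^N$ such that $\mathbb E|t_j-t_j'|\le2\beta M\le\eta\gamma$. For small $\eta$, Lemma C.2(b) and (c) give $\mathrm{SR}(P^t)>\alpha$ with probability at least $2/5$. On that event, $\mathcal E(P^t)>\alpha$.

Let $r_e$ be the probability of $|\widehat{\mathcal E}-\mathcal E|\ge\alpha/4$ under prior $e$. Comparing the two probabilities of $\widehat{\mathcal E}>3\alpha/4$ gives $\frac25-r_1\le\frac1{10}+r_0+\frac1{10}$. So $r_0+r_1\ge1/5$, and the worst-case expected error is at least $\alpha/40$. ∎

### C.4 Lemma 4.1

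Let $\mathcal C$ be the set of convex $L$-Lipschitz functions on $\mathbb R^d$ that vanish at the origin. It is convex, and it is compact under locally uniform convergence. It contains every $\varphi_S$ up to an additive constant.

Each bin $B$ will lie in a closed parallelepiped $Q$ with center $q=q_B$. Write $3Q$ for its dilation about $q$, and let $e_1,\dots,e_d$ be the standard basis. For $\varphi\in\mathcal C$, define

$$\omega_\varphi(x)=\sum_{\sigma\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}}\ \sum_{i=1}^d\frac{\Delta\varphi(x,\sigma e_i)}{\sigma^2},$$

$$G_B(\varphi)=\sum_{y\text{ vertex of }3Q}\Delta\varphi(q,y-q),\qquad W_B(\varphi)=\frac1{\operatorname{vol}Q}\int_Q\omega_\varphi.$$

Both $G_B$ and $W_B$ are linear in $\varphi$. They are continuous on $\mathcal C$, because each term of $\omega_\varphi$ is at most $2L/\sigma$. We set $G_B(S)=G_B(\varphi_S)$ and $W_B(S)=W_B(\varphi_S)$.

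**Regarding (1).** Let $\varphi=\varphi_S$ and $D=d_S(q,\cdot)$. For $y\in3Q$, convexity gives $D(y)\le\Delta\varphi(q,y-q)\le G_B$. Hence, for $p\in Q$,

$$D(p+v)\le G_B+2L|v|.$$

This proves (1) if $2\|v\|_1\le\varepsilon$.

Otherwise, choose $\sigma\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $2\|v\|_1\le\sigma<4\|v\|_1$. Then $2v$ lies in the convex hull of the points $\pm\sigma e_i$, so

$$\Delta\varphi(x,2v)\le\sigma^2\omega_\varphi(x)\le16d\,|v|^2\omega_\varphi(x).$$

For $x\in Q$, we have $2p-x\in3Q$. Since $D\ge0$, we also have $D(x+2v)\le\Delta\varphi(x,2v)+2D(x)$. Therefore

$$D(p+v)\le\tfrac12D(x+2v)+\tfrac12D(2p-x)\le8d\,|v|^2\omega_\varphi(x)+\tfrac32G_B.$$

Averaging over $x\in Q$ and combining with the Lipschitz bound proves (1).

**Regarding (a).** Fix $\varphi\in\mathcal C$. We construct a binning in five steps.

*Step 1: a local norm.* Let $\Phi(x)=\varphi(x)+|x|^2/2$. Its convex conjugate $\Phi^*$ has a Lipschitz gradient and satisfies $\Phi^*(a)\ge(|a|-L)_+^2/2$. Define

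$$\Psi(x)=\log\int_{\mathbb R^d}\exp\frac{\langle a,x\rangle-\Phi^*(a)}\varepsilon\,da.$$

Let $\nu_x$ be the log-concave probability measure whose density is proportional to the integrand. Its mean is $\bar a(x)=\varepsilon\nabla\Psi(x)$. Its covariance is $\varepsilon^2H(x)$, where $H=\nabla^2\Psi$ is positive definite. Put $|v|_x^2=v^\top H(x)v$.

The function $V(a)=(\Phi(x)+\Phi^*(a)-\langle a,x\rangle)/\varepsilon$ is convex and has minimum zero, attained at some $a_0$. Hence $V(a)\le\langle\nabla V(a),a-a_0\rangle$. Since $\nu_x$ has density proportional to $e^{-V}$, integration by parts gives $\mathbb E_{\nu_x}V\le d$. By Jensen's inequality,

$$\Phi(x)+\Phi^*(\bar a(x))-\langle\bar a(x),x\rangle\le d\varepsilon.\tag{4}$$

In particular, the growth of $\Phi^*$ shows that $|\bar a(x)|\lesssim1$ whenever $|x|\lesssim1$.

*Step 2: the norm varies slowly.* By Borell's lemma [24], every centered affine function $Z$ of a log-concave random vector satisfies $(\mathbb EZ^4)^{1/2}\le c_0\mathbb EZ^2$, where $c_0\ge1$ is absolute. Together with Cauchy–Schwarz, this gives

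$$\big|\nabla^3\Psi(x)[v,v,u]\big|=\varepsilon^{-3}\big|\mathbb E_{\nu_x}\langle a-\bar a,v\rangle^2\langle a-\bar a,u\rangle\big|\le c_0|v|_x^2\,|u|_x.$$

Let $r_0=1/(2c_0)$ and $0<|u|_x\le r_0$. The case $v=u$ shows that $t\mapsto1/|u|_{x+tu}$ is $(c_0/2)$-Lipschitz. So $|u|_{x+tu}\le2r_0$ for $|t|\le1$. For $v\neq0$, the function $t\mapsto\log|v|_{x+tu}$ is then $\frac12$-Lipschitz on $[-1,1]$. Thus

$$\tfrac12|v|_x\le|v|_{x+u}\le2|v|_x\qquad\text{whenever }|u|_x\le r_0.\tag{5}$$

*Step 3: $\varphi$ is nearly affine on small balls.* Let $|u|_q\le r_0$. Inequality (4) at $q\pm u$ and the Fenchel–Young inequality at $q$ give

$$\Phi(q\pm u)-\Phi(q)\le\pm\langle\bar a(q\pm u),u\rangle+d\varepsilon.$$

Adding the two inequalities, we obtain

$$\Delta\varphi(q,u)+|u|^2\le\varepsilon\int_{-1}^1|u|_{q+tu}^2\,dt+2d\varepsilon\lesssim\varepsilon.\tag{6}$$

*Step 4: the bins.* Write $E(q,s)=\{x:|x-q|_q\le s\}$ and $r_1=r_0/(15\sqrt d)$. Choose a maximal set of centers $q\in\mathcal P$ whose ellipsoids $E(q,r_1)$ are disjoint. It is finite because $H$ is continuous on the compact set $\mathcal P$. For any $p\in\mathcal P$, the ellipsoid $E(p,r_1)$ meets one of the $E(q,r_1)$, and (5) gives $|p-q|_q\le5r_1$. So the parallelepipeds

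$$Q_q=q+H(q)^{-1/2}[-5r_1,5r_1]^d$$

cover $\mathcal P$. They satisfy $3Q_q\subset E(q,r_0)$. By (6), they all lie in a fixed cube $\Omega$ of side length $\lesssim1$.

If $Q_{q'}$ meets $Q_q$, the norms at $q$ and $q'$ agree up to a factor of 4. Then $E(q',r_1)$ lies in $E(q,9r_0)$ and has volume at least $4^{-d}\operatorname{vol}E(q,r_1)$. These ellipsoids are disjoint, so each $Q_q$ meets only $\lesssim1$ others.

Order the parallelepipeds, and remove from each one all earlier ones. What remains of $Q_q$ is a union of bounded faces of an arrangement of $\lesssim1$ hyperplanes. It is therefore a disjoint union of $\lesssim1$ simplices. These simplices are our bins, with parallelepiped $Q_q$ and prediction $q$. By (6), $G_B(\varphi)\lesssim\varepsilon$.

*Step 5: counting.* For $x\in Q_q$, (5) gives $1/\operatorname{vol}Q_q\asymp\sqrt{\det H(x)}$. The map $\bar a$ is injective, being the gradient of a strictly convex function. It has Jacobian $\varepsilon H$ and is bounded on $\Omega$. Hence

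$$\int_\Omega\det H=\varepsilon^{-d}\operatorname{vol}\bar a(\Omega)\lesssim\varepsilon^{-d}.$$

For every function $\omega\ge0$, bounded overlap and Cauchy–Schwarz now yield

$$\sum_q\frac1{\operatorname{vol}Q_q}\int_{Q_q}\omega\lesssim\int_\Omega\omega\sqrt{\det H}\lesssim\varepsilon^{-d/2}\|\omega\|_{L^2(\Omega)}.\tag{7}$$

Taking $\omega=1$ shows that there are $\lesssim\varepsilon^{-d/2}$ bins.

The second derivative of a convex $L$-Lipschitz function $g$ on $\mathbb R$ is a measure of mass at most $2L$. So $\int_{\mathbb R}\Delta g(t,\sigma)\,dt\le2L\sigma^2$. By Fubini's theorem, each term $\sigma^{-2}\Delta\varphi(\cdot,\sigma e_i)$ of $\omega_\varphi$ has integral $\lesssim1$ over $\Omega$. The term is also at most $2L/\sigma$, so its $L^2(\Omega)$ norm is $\lesssim\sigma^{-1/2}$. Summing over $\sigma$ gives $\|\omega_\varphi\|_{L^2(\Omega)}\lesssim\varepsilon^{-1/2}$. By (7),

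$$\sum_BW_B(\varphi)\lesssim\varepsilon^{-(d+1)/2}.$$

After doubling the constants, the bounds on $G_B$ and $\sum_BW_B$ hold on a neighborhood of $\varphi$ in $\mathcal C$. By compactness, finitely many binnings $\mathcal B_1,\dots,\mathcal B_m$ serve all of $\mathcal C$. This proves (a).

**Regarding (b).** Define the linear functionals

$$\Lambda_j(\varphi)=\sum_{B\in\mathcal B_j}\Big[\varepsilon^{-1}\big(\mu(B)+\varepsilon^{d/2}\big)G_B(\varphi)+\varepsilon^{(d+1)/2}W_B(\varphi)\Big].$$

We have shown that $\min_j\Lambda_j(\varphi)\le C_1$ for all $\varphi\in\mathcal C$, where $C_1\lesssim1$. The image of $\mathcal C$ under $(\Lambda_1,\dots,\Lambda_m)$ is therefore a convex set disjoint from $(C_1,\infty)^m$. A separating hyperplane has a nonnegative normal vector, which we normalize to a probability vector $\pi$. Then $\sum_j\pi_j\Lambda_j(\varphi)\le C_1$ for all $\varphi\in\mathcal C$. Both parts of $\Lambda_j$ are nonnegative, so (b) follows. ∎

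### C.5 Theorem 4.2

The choice of $\pi$ depends only on finitely many bin counts, so the procedure is measurable. Let $\zeta=\varepsilon^{d/2+1}=n^{-2(d+2)/(d+7)}$. Apply Lemma C.1 to the unlabeled data. If $C$ is large, then with probability at least $1-\delta/2$, all simplices satisfy $|\sqrt{\hat\mu(B)}-\sqrt{\mu(B)}|\le\sqrt\zeta$. We condition on unlabeled data with this property. Then

$$\mu(B)\le2m_B\quad\text{for all }B,\qquad m_B\le5\mu(B)\quad\text{if }\mu(B)\ge\zeta.\tag{8}$$

The squared kernel calibration error is

$$\theta=\mathbb E_\pi\sum_B\frac{|b(B)|^2}{\sqrt{m_B}}.$$

**Regarding the cost of rounding.** By (8) and Lemma 4.1(b), $\mathbb E_\pi\sum_B\mu(B)G_B(S)\lesssim\varepsilon$ for all $S$. Inequality (1) with $v=0$ gives $\mathbb E\,d_S(h(F),F)\lesssim\varepsilon$.

**Regarding the calibration errors.** In each binning, the bins with $\mu(B)<\zeta$ have total mass $\lesssim\varepsilon$. Since $d_S\le1$ on $\mathcal P\times\mathcal P$, they contribute $\lesssim\varepsilon$ to (2).

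For the other bins, apply (1) with $v=b(B)/\mu(B)$. Using $\min\{x,y\}\le x^{1/3}y^{2/3}$ and (8), we get

$$\mu(B)\min\{W_B|v|^2,|v|\}\le W_B^{1/3}\bigg(\frac{|b(B)|^2}{\sqrt{\mu(B)}}\bigg)^{2/3}\lesssim W_B^{1/3}\bigg(\frac{|b(B)|^2}{\sqrt{m_B}}\bigg)^{2/3}.$$

Hölder's inequality and Lemma 4.1(b) now give, for all $S\in\mathcal S$,

$$\mathrm{CE}_S(h\circ f)\lesssim\varepsilon+\varepsilon^{-(d+1)/6}\,\theta^{2/3}=\varepsilon\big(1+(n\theta)^{2/3}\big).\tag{9}$$

The equality uses $n^{2/3}=\varepsilon^{-(d+7)/6}$.

**Regarding the estimator.** A U-statistic of order two has variance at most $4\xi_1/n+2\xi_2/(n(n-1))$. Here $\xi_2$ is the second moment of one summand, and $\xi_1$ is the second moment of its conditional mean given one observation. Residuals are bounded, and the bins of each binning are disjoint. Jensen's inequality over $\pi$ and (8) therefore give

$$\xi_2\lesssim\mathbb E_\pi\sum_B\frac{\mu(B)^2}{m_B}\le2,\qquad\xi_1\lesssim\mathbb E_\pi\sum_B\frac{\mu(B)\,|b(B)|^2}{m_B}\le\sqrt2\,\theta.$$

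By Chebyshev's inequality, with probability at least $1-\delta/2$,

$$\big|\widehat{\mathrm{SKCE}}-\theta\big|\le C'\Big(\sqrt{\theta/n}+\frac1n\Big)\le\frac\theta2+\frac{C''}n.$$

On this event, $1+n\theta\asymp1+n\max\{\widehat{\mathrm{SKCE}},0\}$. With (9) and the bound on the cost of rounding, both inequalities of Definition 3.1 follow if $C$ is large. If the model is calibrated, then $\theta=0$, and hence $\widehat{\mathcal U}\lesssim\varepsilon$. ∎

### C.6 Theorem 4.4

Write $\lambda(\alpha)=\alpha^{(d+3)/4}$. Since $T_\lambda$ is nonincreasing in $\lambda$, every $\alpha>\mathrm{ThCE}(P)$ satisfies $T_{\lambda(\alpha)}(P)\le\alpha$.

**Regarding (a).** Disjoint simplices satisfy $\sum_B|b(B)|\le\mathrm{CE}_1$. So $\mathrm{ThCE}\le\mathrm{CE}_1$, which is zero for calibrated models.

Conversely, let $\mathrm{ThCE}=0$. Then $|b(B)|\le\alpha+\lambda(\alpha)+\lambda(\alpha)^2$ for every simplex and every $\alpha>0$, so $b(B)=0$. Every box is a finite disjoint union of simplices. The vector measure $b$ thus vanishes on boxes, and hence on all Borel sets. This means $\mathbb E[Y\mid F]=F$.

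**Regarding (b).** Let $\lambda=\lambda(2\varepsilon)$, so that $T_\lambda(P)\le2\varepsilon$. Split $b(B)=b'_B+b''_B$, where $b'_B$ has the direction of $b(B)$ and length $\min\{|b(B)|,\lambda\sqrt{\mu(B)}\}$. For each binning of Lemma 4.1,

$$\sum_B|b''_B|\lesssim T_\lambda(P)+\lambda^2\varepsilon^{-d/2}\lesssim\varepsilon.$$

In (2), remove $b_B''$ using the Lipschitz bound on $d_S$, and apply (1) with $v=b_B'/\mu(B)$. This gives

$$\mathrm{CE}_S(h\circ f)\lesssim\varepsilon+\mathbb E_\pi\sum_B\mu(B)G_B(S)+\lambda^2\,\mathbb E_\pi\sum_BW_B(S).$$

Since $\lambda^2\asymp\varepsilon^{(d+3)/2}$, the right side is $\lesssim\varepsilon$ for the binning of Lemma 4.1(a), and also for the random binning of Lemma 4.1(b). Write the resulting bound as $C\varepsilon$, with $C\ge1$.

Given a decision problem and $\alpha\in(0,1)$, let $S$ be its score and set $\varepsilon=\alpha/C$. Let $h$ be the binning of Lemma 4.1(a), and respond with the best action for $h(F)$. This response does not depend on $P$. Its swap regret is at most $\mathrm{CE}_S(h\circ f)$, which is at most $\alpha$ whenever $C\cdot\mathrm{ThCE}(P)\le\alpha$. For $\alpha\ge1$, any response works. So $C\cdot\mathrm{ThCE}$ is actionable.

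**Regarding (c).** Apply Lemma C.1 with $\delta=1/n$. On its event, let $\lambda>0$ and $\lambda'=\lambda+2\lambda_n$. Since $\sqrt{\mu_n(B)}\ge\sqrt{\mu(B)}-\lambda_n$, every simplex satisfies

$$\lambda'\sqrt{\mu_n(B)}+\lambda'^2\ge(\lambda+\lambda_n)\sqrt{\mu(B)}+\lambda^2+\lambda_n^2.$$

Together with the bound on $|b_n(B)-b(B)|$, this gives $T_{\lambda+2\lambda_n}(P_n)\le T_\lambda(P)$. The same holds with $P$ and $P_n$ exchanged.

Let $\alpha_n=(2\lambda_n)^{4/(d+3)}$. As $(d+3)/4\ge1$, we have $\lambda(\alpha+\alpha_n)\ge\lambda(\alpha)+2\lambda_n$. Hence

$$|\mathrm{ThCE}(P_n)-\mathrm{ThCE}(P)|\le\alpha_n\lesssim\Big(\frac{\log n}n\Big)^{2/(d+3)}.$$

The complementary event has probability at most $1/n$, and $\mathrm{ThCE}\le\operatorname{diam}\mathcal P$ by (a). The bound in expectation follows. ∎
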